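# A Short Proof of the AUC Generalisation Bound for Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender trained to maximise the Area Under the ROC Curve (AUC) is useful only if its ranking quality carries over to new observations. Dhanjal, Clémençon and Gaudel bound the gap by a Rademacher complexity with one sign per user. We give a shorter proof of their theorem, for the same function classes and with the same constants. The gap is exactly the mean of the Rademacher sum once the users with a positive sign have been averaged out. This identity replaces the ghost sample and the symmetrisation argument built on it. We also show that their auxiliary spectral estimate for matrix factorisations is false as stated. With one sign changed it has a three-line proof and is sharp up to a factor of four.

## 1. Introduction

In implicit recommendation one observes a few items that each user likes, and looks for a scoring function which places them above the remaining items. The fraction of correctly ordered pairs is the empirical AUC. The main theorem of Dhanjal, Clémençon and Gaudel [DCG, Theorem 3.8], which concludes their generalisation analysis, bounds the expected ranking loss by the empirical loss, a Rademacher complexity and an explicit confidence term.

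Their proof follows the standard route, as do the shortest treatments of Rademacher bounds that we know [MRT, BSS]. After applying McDiarmid's inequality, one draws a second sample, moves its expectation outside a supremum, exchanges observations between the two samples, splits the supremum in two and reverses the signs in one half. We keep McDiarmid's inequality and replace these steps by the single line (1) below. No other result is assumed.

The next section fixes the setting. Section 3.1 contains the complete proof. Sections 3.2 and 3.3 are supplements, on sampling without repeats and on matrix factorisations, and the proof does not depend on them. Section 4 compares the argument with earlier work and Section 5 concludes.

**Notation:** Matrices and column vectors are written in bold upper and lower case respectively. The Euclidean, Frobenius and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\mathcal I$ is the indicator function.

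## 2. Measuring AUC

There are users $w_1,\dots,w_m\in\mathcal W$ and items $y_1,\dots,y_n\in\mathcal Y$, and we identify an item with its index. Fix integers $1\le n_i<n$ and put $n_i'=n-n_i$. The sample $S$ has distribution
$$\mathcal D=\mathcal D_1^{n_1}\times\cdots\times\mathcal D_m^{n_m},$$
so user $i$ makes $n_i$ draws from a distribution $\mathcal D_i$ on the items, and all draws are independent. Let $\omega_i$ be the set of items drawn by user $i$, and let $\bar\omega_i$ be its complement.

In [DCG] the draws of a user are treated as distinct, so that $n_i=|\omega_i|$ and $n_i'=|\bar\omega_i|$. We keep $n_i$ and $n_i'$ as normalising constants whether or not a draw is repeated. Section 3.2 shows that the proof is the same if repeats are forbidden.

Let $\mathcal Q$ be a nonempty class of functions $\mathcal W\times\mathcal Y^2\to[0,1]$. The contribution of user $i$ to the loss is
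$$g_i(Q)=\frac{1}{m\,n_in_i'}\sum_{p\in\omega_i}\sum_{q\in\bar\omega_i}Q(w_i,y_p,y_q),$$
and the empirical and expected losses are
$$\hat{\mathbb E}_S[Q]=\sum_{i=1}^m g_i(Q),\qquad \mathbb E_{\mathcal D}[Q]=\sum_{i=1}^m\mathbb E_S[g_i(Q)].$$
For a scoring function $s$, the choice $Q(w,y,y')=\mathcal I(s(w,y)\le s(w,y'))$ gives the AUC loss.

Let $\nu_1,\dots,\nu_m$ be independent uniform signs, independent of $S$, and put
$$G(S,\nu)=\sup_{Q\in\mathcal Q}\sum_{i=1}^m2\nu_i\,g_i(Q).$$
The Rademacher complexities of [DCG] are
$$\hat R^{AUC}(\mathcal Q)=\mathbb E_\nu[G],\qquad R^{AUC}(\mathcal Q)=\mathbb E_S\mathbb E_\nu[G].$$
Every expectation here is a finite sum, so there are no questions of measurability.

## 3. Generalisation

### 3.1 Generalisation Bound

We first recall the classical inequality which is also used in [DCG].

**Theorem 3.1** (McDiarmid, [McD]). *Let $f$ be a real function of independent random variables $X_1,\dots,X_N$, each taking finitely many values. Suppose that changing the $t$th argument alone changes $f$ by at most $d_t$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,*
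$$f\le\mathbb E[f]+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_t d_t^2}.$$

The effect of one draw is found by counting pairs, essentially as in [DCG].

**Lemma 3.1.** *For every $Q\in\mathcal Q$, changing one draw of user $i$ changes $g_i(Q)$ by at most $c_i=(n-1)/(m\,n_in_i')$.*

*Proof.* Let $A$ be the intersection of the old and new sets $\omega_i$. Each of them is $A$ with at most one item added. Adding an item to $A$ creates $n-1-|A|$ terms of the double sum and deletes $|A|$ terms. Both double sums therefore differ from that of $A$ by a number in $[-|A|,\,n-1-|A|]$, an interval of length $n-1$. ∎

We can now prove the main theorem.

**Theorem 3.2** ([DCG, Theorem 3.8]). *Let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $Q\in\mathcal Q$,*
$$\mathbb E_{\mathcal D}[Q]\le\hat{\mathbb E}_S[Q]+R^{AUC}(\mathcal Q)+\epsilon,\qquad \epsilon=\sqrt{\frac{\ln(1/\delta)(n-1)^2}{2m^2}\sum_{i=1}^m\frac1{n_i(n_i')^2}}.$$

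*Proof.* Given $\nu$, let $\mathbb E_+$ denote expectation over the draws of the users with $\nu_i=+1$, the other draws being held fixed. Then $\mathbb E_+[2\nu_ig_i(Q)]$ equals $2\mathbb E_S[g_i(Q)]$ if $\nu_i=+1$, and $-2g_i(Q)$ if $\nu_i=-1$. Averaging the two cases gives, for every $S$ and $Q$,
$$\mathbb E_{\mathcal D}[Q]-\hat{\mathbb E}_S[Q]\;=\;\mathbb E_\nu\mathbb E_+\Big[\sum_{i=1}^m2\nu_ig_i(Q)\Big]\;\le\;\mathbb E_\nu\mathbb E_+[G]\;=:\;f(S).\tag{1}$$
Since $\mathbb E_S\mathbb E_+=\mathbb E_S$ for each $\nu$, the mean of $f$ is $R^{AUC}(\mathcal Q)$.

Now change one draw of user $i$. If $\nu_i=+1$ then $\mathbb E_+[G]$ does not move, and if $\nu_i=-1$ it moves by at most $2c_i$, by Lemma 3.1. So $f$ moves by at most $c_i$. As $\epsilon^2=\frac12\ln(1/\delta)\sum_in_ic_i^2$, Theorem 3.1 gives $f(S)\le R^{AUC}(\mathcal Q)+\epsilon$ with probability at least $1-\delta$. ∎

The data-dependent forms follow at once. The first of them is [DCG, Theorem 3.4].

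**Corollary 3.1.** *Each of the following holds with probability at least $1-\delta$:*

1. $R^{AUC}(\mathcal Q)\le\hat R^{AUC}(\mathcal Q)+2\epsilon$;
2. $\mathbb E_{\mathcal D}[Q]\le\hat{\mathbb E}_S[Q]+\hat R^{AUC}(\mathcal Q)+3\epsilon$ *for all $Q\in\mathcal Q$.*

*Proof.* For the first, apply Theorem 3.1 to $-\mathbb E_\nu[G]$, whose differences are at most $2c_i$. For the second, apply it to $f-\mathbb E_\nu[G]$, which has mean zero and differences at most $3c_i$, and use (1). ∎

### 3.2 Sampling Without Repeats

Suppose that each $\mathcal D_i$ gives positive mass to at least $n_i$ items. There are two usual ways to enforce $|\omega_i|=n_i$: redraw every repeated item, or condition $\mathcal D_i^{n_i}$ on having no repeats. The users remain independent in both cases. With the variables of the next lemma in the role of the draws, Section 3.1 applies word for word.

**Lemma 3.2.** *Under either scheme, $\omega_i$ can be generated from $n_i$ independent variables, each taking finitely many values, so that changing one variable replaces at most one item of $\omega_i$.*

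*Proof.* The variables are lists $L_1,\dots,L_{n_i}$, where $L_t$ consists of $t$ distinct items. Start from $A_0=\emptyset$, form $A_t$ by adding the first entry of $L_t$ outside $A_{t-1}$, and set $\omega_i=A_{n_i}$.

Compare two runs $A_t$ and $A_t'$ whose lists differ at one step only. Just after that step, $|A_t\cup A_t'|\le t+1$. At a later step each run adds either an item already in the union or the first entry of the list outside the union. The union thus grows by at most one, and the inequality persists. So the final sets differ by at most one replacement.

It remains to choose the distribution of the lists. For redrawing, let $L_t$ hold the first $t$ distinct values of an i.i.d. sequence from $\mathcal D_i$. The added item is then the first term of that sequence outside $A_{t-1}$, as required.

For conditioning we use the coupling of [BBKM, Lemma 2.2]. Let $L_t$ have distribution $\mathcal D_i^t$ conditioned on distinct entries. Its set of entries $C$ has probability proportional to $\pi(C)=\prod_{j\in C}\mathcal D_i(j)$, and its order is uniform. Suppose inductively that the law of $A_{t-1}$ is proportional to $\pi$ on sets of size $t-1$. The probability that $A_{t-1}=A$, that $L_t$ has entries $C$, and that $j\in C\setminus A$ is added is then proportional to
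$$\pi(A)\pi(C)/|C\setminus A|.$$
The involution $(A,C,j)\mapsto(C\setminus\{j\},A\cup\{j\},j)$ preserves this weight, because $|A\setminus C|+1=|C\setminus A|$. Hence $A_t=A\cup\{j\}$ has the same law as $C$, which completes the induction. ∎

### 3.3 Matrix Factorisations

To apply the bound one needs an estimate of the complexity. Fix a sample with $|\omega_i|=n_i$, an integer $k\ge1$ and a $B$-Lipschitz function $h:\mathbb R\to\mathbb R$. Let $\mathcal Q_h$ consist of the functions
$$(w_i,y_p,y_q)\mapsto h(\mathbf u_i^T\mathbf v_p-\mathbf u_i^T\mathbf v_q),$$
where $\mathbf u_i^T$ and $\mathbf v_j^T$ are the rows of $\mathbf U\in\mathbb R^{m\times k}$ and $\mathbf V\in\mathbb R^{n\times k}$, with $\|\mathbf U\|_F\le R_U$ and $\|\mathbf V\|_F\le R_V$. The definition of $\hat R^{AUC}$ makes sense even if $h$ leaves $[0,1]$. Define $n\times m$ matrices by
$$\mathbf E_{ji}=\mathcal I(j\in\omega_i)/n_i,\qquad\bar{\mathbf E}_{ji}=\mathcal I(j\in\bar\omega_i)/n_i'.$$

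**Theorem 3.3.** *We have*
$$\hat R^{AUC}(\mathcal Q_h)\le\frac{2BR_UR_V}{m}\,\|\mathbf E+\bar{\mathbf E}\|_2.$$
*For $h(x)=B|x|$ the left side is at least a quarter of the right side, for every sample and every $k$.*

*Proof.* The signs have mean zero, so we may subtract a constant from $h$ and assume $h(0)=0$. With $a_i=\|\mathbf u_i\|$ and $b_j=\|\mathbf v_j\|$ we have $|h(\mathbf u_i^T\mathbf v_p-\mathbf u_i^T\mathbf v_q)|\le Ba_i(b_p+b_q)$. Therefore
$$\sum_i2\nu_ig_i(Q)\le\frac{2B}m\,\mathbf b^T(\mathbf E+\bar{\mathbf E})\mathbf a\le\frac{2BR_UR_V}m\|\mathbf E+\bar{\mathbf E}\|_2.$$

For the lower bound, choose nonnegative $\mathbf a,\mathbf b$ of norms $R_U,R_V$ giving equality in the last step. This is possible since $\mathbf E+\bar{\mathbf E}$ has nonnegative entries. Using only the first columns of $\mathbf U$ and $\mathbf V$, take $u_i=a_i\mathcal I(\nu_i=+1)$ and $v_j=\tau_jb_j$, where the $\tau_j$ are new independent uniform signs. For $p\ne q$,
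$$\mathbb E_\tau|v_p-v_q|=\max(b_p,b_q)\ge(b_p+b_q)/2.$$
Averaging over $\tau$ and $\nu$ gives $\mathbb E_\nu[G]\ge\frac{B}{2m}\mathbf b^T(\mathbf E+\bar{\mathbf E})\mathbf a$. ∎

In [DCG, Theorem 3.7] the upper bound is stated with $\mathbf E-\bar{\mathbf E}$. The proof there applies the scalar contraction inequality to $h$ inside an average of pairs which share one sign. That inequality does not allow this step, and the statement itself is false.

For a counterexample, take the Sylvester–Hadamard matrix of order $n=2^d\ge4$ and let $m=n-2$. Assign to each user a different non-constant row, and let $\omega_i$ be the positions of its $+1$ entries. The columns of $\mathbf E-\bar{\mathbf E}$ are orthogonal and have norm $2/\sqrt n$. With $R_U=\sqrt m$ and $R_V=\sqrt n/2$, the claimed bound is thus $2B/\sqrt m$.

Take $k=1$, let $(v_j)$ be one half of the remaining non-constant row, and put $u_i=\mathcal I(\nu_i=+1)$. By orthogonality, $v_j$ takes the values $\pm\frac12$ equally often on each $\omega_i$ and on each $\bar\omega_i$. Hence
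$$m\,g_i(Q)=h(0)+\kappa\,\mathcal I(\nu_i=+1),\qquad\kappa=\tfrac14\big(h(1)+h(-1)-2h(0)\big),$$
and so $\hat R^{AUC}(\mathcal Q_h)\ge\kappa$. For $h(x)=\min(|x|,1)$ and $n=32$ the claim would give $1/2\le2/\sqrt{30}$, which is false. For large $n$ it fails for the logistic loss too, since strict convexity gives $\kappa>0$.

The example also refutes [DCG, Corollary 3.1]. If $\mathcal D_i$ is uniform on $\omega_i$ and repeats are forbidden, the sets $\omega_i$ are deterministic, so $R^{AUC}=\hat R^{AUC}$, while $\epsilon\to0$ as $n\to\infty$. That corollary holds with $\mathbf E+\bar{\mathbf E}$ for $[0,1]$-valued losses, by our Corollary 3.1, Lemma 3.2 and Theorem 3.3. The main theorem is unaffected.

## 4. Related Work

Risk bounds in terms of Rademacher averages were developed in [Kol, BM], using symmetrisation as in [GZ]. The textbook proof [MRT, Theorem 3.3], whose outline is unchanged in the recent account [BSS, Theorem 9.5], applies McDiarmid's inequality to the largest gap. It then bounds the mean of that gap using copies $\tilde g_i$ computed on a second sample:
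$$\begin{aligned}\mathbb E\sup_Q\sum_i(\mathbb Eg_i-g_i)&\le\mathbb E\sup_Q\sum_i(\tilde g_i-g_i)\\&=\mathbb E\sup_Q\sum_i\nu_i(\tilde g_i-g_i)\\&\le\mathbb E\sup_Q\sum_i\nu_i\tilde g_i+\mathbb E\sup_Q\sum_i(-\nu_i)g_i\\&=R^{AUC}(\mathcal Q).\end{aligned}$$
This is also the route of [DCG, Lemmas 3.2 and 3.3]. Its steps use Jensen's inequality, invariance under exchanges, subadditivity of the supremum and symmetry of the signs.

Our proof shares the pair count and McDiarmid's inequality with this one. The saving is that the chain is replaced by (1), whose only inequality bounds a member of a family by the supremum. No exchange argument is implicit in (1). The identity remains true when the $2\nu_i$ are replaced by any mean-zero weights $\xi_i$, independent of $S$, with $\mathbb E|\xi_i|=2$, even if these are asymmetric and dependent. In that case $\mathbb E_+$ averages over the users with $\xi_i>0$.

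Averaging over a randomly selected part of a sample is not a new idea. The closest precedent we know is Fromont's comparison inequality for exchangeable bootstrap weights [Fro]. As we recall that argument, the functions are centred and the observations whose centred weight has one sign are averaged away. In (1) the sum is not centred, and the averaged half supplies the term $\mathbb E_{\mathcal D}[Q]$. Random selectors are also standard in decoupling [Ver, Section 6.1], and averaging over random subsamples gives a transductive symmetrisation inequality in [TZB, Theorem 2]. We have not found (1), or the use of its right side in McDiarmid's inequality, in the literature.

The examples of Section 3.3 switch on only the users with a positive sign. Maurer [Mau, Section 6] uses the same device to refute a conjectured vector contraction inequality. Later bounds for pairwise recommendation [Sid, Bao] use different complexity measures. The consistency of the surrogate losses, also considered in [DCG], is a separate question treated in [GaZ, CLS].

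## 5. Conclusion

The generalisation theorem of [DCG] follows, with its original constants, from a count of pairs, one averaging identity and one application of McDiarmid's inequality. The same proof covers independent draws and both usual ways of excluding repeats. For matrix factorisations the complexity is controlled by $\|\mathbf E+\bar{\mathbf E}\|_2$ rather than $\|\mathbf E-\bar{\mathbf E}\|_2$. The corrected estimate is still independent of the number of factors and proportional to $R_UR_V$, so it still motivates penalising the Frobenius norms.
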